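# Stopping error cascades in constraint-based discovery with weak expert seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery orients edges through chains of deductions, so two wrong separating sets can reverse an entire graph. Seed orientations from a large language model (LLM) help in experiments, but the seeds are unreliable too. We determine how well a DAG can be recovered when both sources err. Let the skeleton search be arbitrarily wrong about $k$ pairs among $n$ variables. Let an expert vote on each edge with probability at least $\rho$ and with accuracy at least $(1+\gamma)/2$. For every fixed in-degree bound $d\ge2$ and $\gamma\le1/2$, the minimax number of wrongly recovered parent sets has order

$$\min\Big\{n,\ \frac{k+\nu}{\rho\gamma^2}\log\Big(e+\frac{\rho\gamma^2n}{k+\nu}\Big)\Big\},$$

where $\nu$ counts the tails of covered edges and $2\le k+\nu\le n/20$. An algorithm attains this rate without knowing $k$ or $\nu$, in time polynomial in $n$ uniformly over $k$, $\nu$ and $d$. The proof shows that cascades are one-dimensional: the corrupted search output determines a forest in which reversing $O(\nu+d^4k)$ paths repairs all but $O(\nu+d^4k)$ parent sets.

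## 1 Introduction

PC-style algorithms [1] use conditional independence (CI) tests to find a skeleton and a separating set for each missing edge. They read colliders from the separating sets and deduce further directions by Meek's rules [2]. Each deduction treats the earlier ones as true, and nothing limits how far a mistake travels.

Lyu, Turcan, Zhang and Wilder [3] address this with MosaCD, which propagates from LLM-generated seeds and uses non-collider evidence first. They prove soundness when the skeleton and separating sets are correct and the seeds are compatible with them. They also compare collider and non-collider errors at a single triple. The accuracy of the whole graph under wrong tests and wrong seeds is left to experiments.

The difficulty is visible in the DAG

$$a,a'\to v_1\to v_2\to\cdots\to v_{n-4}\to b,b'. \tag{1}$$

This DAG is alone in its Markov equivalence class. Yet wrong separating sets for the two pairs $\{a,a'\}$ and $\{b,b'\}$ make the search output agree exactly with the reversed DAG. A method that obeys the tests then gets all $n$ parent sets wrong. A method that obeys an expert with 60% accuracy gets a constant fraction wrong. We show that the two sources together leave only $O(\log n)$ errors, and that the same holds for every sparse DAG, with a logarithmic cost per wrong pair and per reversible location.

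Our contributions are:

1. **A structure theorem for cascades.** From a corrupted search output we compute a forest in which the true DAG is described, up to a few vertices, by a few paths (Theorem 5.1). Missing edges, spurious edges and wrong separating sets may all be adversarial.
2. **A fault-tolerant orientation algorithm.** Path Reversal Decoding (PRD) finds these paths from noisy votes in polynomial time (Theorem 5.2). The expert's accuracy may vary across edges, and no question is repeated.
3. **A matching lower bound.** For fixed in-degree, PRD is minimax optimal up to a constant factor, simultaneously in $n,k,\nu,\rho$ and $\gamma$ (Theorem 5.5).

## 2 Related Work

**Constraint-based discovery with test errors.** The standard finite-sample analysis of PC [4] shows that all its tests succeed. It needs strong faithfulness, which is restrictive [5]. Conservative PC [6] withholds doubtful orientations, and Hyttinen et al. [7] minimize conflicts by exact combinatorial search. Jahn et al. [8] control false discoveries under weak faithfulness assumptions. Harviainen et al. [9] show that one wrong oracle answer can destroy identifiability, and give an exponential-time algorithm for identifiable instances. We bound the size of the damage, including when exact identification is impossible.

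**Imperfect experts.** Long et al. [10] combine noisy orientations with a correct equivalence class. Vashishtha et al. [11] aggregate expert answers into a causal order. Hiremath et al. [12] use an expert to schedule tests, and Choo et al. [13] use advice to select interventions. Gui and Shen [14] compute the cost of wrong answers under greedy propagation of correct constraints, to first order in a vanishing error rate. They leave Meek propagation unanalyzed. We know of no earlier minimax rate for DAG recovery with both corrupted constraints and noisy seeds.

**Techniques.** Covered edges generate Markov equivalence [15] and determine the interventions needed to verify a DAG [16]. Our forest draws on clique trees [17] and on the cancellation of families against parent sets in Studený's standard imset [18]. Decoding on a tree with weak side information appears in structured prediction [19, 20], and our vote model is a margin condition as in [21]. The main new step is constructing a suitable forest from a corrupted record of a general DAG, whose treewidth may be linear in $n$.

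## 3 Preliminaries

**Notations.** The unknown DAG $G$ has vertex set $V$ of size $n$ and in-degree at most $d$, where $d\ge1$. Out-degrees are unrestricted. An edge $X\to Z$ is *covered* if $\mathrm{pa}_G(Z)=\mathrm{pa}_G(X)\cup\{X\}$. Let $\nu$ be the number of vertices that are tails of covered edges. Thus $\nu=0$ exactly when $G$ is alone in its equivalence class [15]. The loss of an estimate is

$$\mathrm{err}=\#\{Z\in V:\widehat{\mathrm{pa}}(Z)\ne\mathrm{pa}_G(Z)\}.$$

All constants hidden by $O(\cdot)$ are absolute.

**PC-style skeleton search.** The search returns a *record* $(H,\Sigma)$. Here $H$ is an undirected graph on $V$, and each pair nonadjacent in $H$ has a set $\Sigma(X,Y)$ of size at most $d$. The pair $\{X,Y\}$ is *wrong* in either of two cases:

- It is adjacent in exactly one of $G$ and $H$.
- It is adjacent in neither, and some common neighbor $Z$ in $G$ violates the equivalence "$Z\notin\Sigma(X,Y)$ if and only if $X\to Z\leftarrow Y$."

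Let $k$ be the number of wrong pairs. Nothing is assumed about how they arise, and the record need not be consistent with any DAG. Unless stated otherwise, adjacency and the neighbor set $N(Z)$ refer to $H$.

**Expert seeds.** On each edge of $H$, the expert votes for a direction or abstains. For an edge $e$ shared by $G$ and $H$, set $\xi_e=1$ for a correct vote, $-1$ for an incorrect one, and $0$ for an abstention.

**Assumption 3.1 (Weak expert).** Conditionally on the record, the $\xi_e$ are independent, and for some $\rho,\gamma\in(0,1]$,

$$\Pr(\xi_e\ne0)\ge\rho,\qquad \mathbb E[\xi_e\mid\xi_e\ne0]\ge\gamma .$$

Votes on spurious edges are arbitrary. The expert may see the record, as it does in [3].

**Intuition of PRD.** Reversing the chain in (1) changes every parent set, but the sets $\{v_i,v_{i+1}\}$ remain families. Only the member that plays the child changes. We call this member the *head*. PRD first finds families as unordered sets, using checks that a fault can disturb only nearby. It then links them into a forest along which the heads can shift, and uses the votes to decide where they do.

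## 4 Method

PRD receives the record, the votes, and the bounds $d,\rho,\gamma$. Only Step 4 uses the votes.

**Step 1: Local orientation.** Let $K(Z)$ be the set of recorded collider parents of $Z$:

$$K(Z)=\{X\in N(Z):\ Z\notin\Sigma(X,Y)\text{ for some }Y\in N(Z)\setminus\{X\}\text{ nonadjacent to }X\}.$$

An edge $X-Z$ is *inner* if $K(X)=K(Z)$ and *outer* otherwise. On an outer edge, propose the direction from $X$ to $Z$ if any of the following holds:

- (O1) $X\in K(Z)$.
- (O2) $Z\notin K(X)$ and $K(X)\not\subseteq N(Z)$.
- (O3) $K(X)\subseteq K(Z)\subseteq N(X)$.

Rules (O2) and (O3) are one-step versions of Meek's first and third rules. Orient each outer edge as proposed, choosing arbitrarily if both directions or neither are proposed.

Call a vertex *overloaded* if it now has more than $2d$ incoming edges. Redirect every outer edge with exactly one overloaded endpoint away from that endpoint. Write $X\Rightarrow Z$ for the resulting directions, and put $P(Z)=\{X:X\Rightarrow Z\}$.

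**Step 2: Family search.** Let $H_0$ be the graph of inner edges. The *link* of a nonempty clique $S$ of $H_0$ is the subgraph of $H_0$ induced by the common $H_0$-neighbors of $S$. A *witness* for a component $C$ of the link is a vertex $U$, joined to every vertex of $S$ by an outer edge, that satisfies one of:

- (W1) $U\Rightarrow X$ for some $X\in S$, and $U$ has no neighbor in $C$.
- (W2) $X\Rightarrow U$ for all $X\in S$, the vertex $U$ has a neighbor in $C$, and $U\Rightarrow Y$ for every such neighbor $Y$.

The clique $S$ is *accepted* if every component of its link has a witness. This includes the case of an empty link.

We test the following candidates. For each vertex whose closed neighborhood in $H_0$ is chordal, list the maximal cliques $M$ of that neighborhood. Add all nonempty sets $M\cap N(U)$ and $\{X\in M:X\Rightarrow U\}$ for $U\in V$.

Compute a maximum matching between the distinct accepted candidates and $V$, matching each set to one of its elements. Let $\mathcal F$ be the collection of matched sets, and call their partners *representatives*. Note that $|\mathcal F|\le n$.

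**Step 3: Forest construction.** A *facet* is a set $F\setminus\{X\}$ with $X\in F\in\mathcal F$. A facet $S$ is *grounded* if $S=\emptyset$, or $S\in\mathcal F$, or some component of its link contains no $X$ with $S\cup\{X\}\in\mathcal F$.

Form a bipartite graph with $\mathcal F$ on one side and the facets on the other. Join $F$ to $F\setminus\{X\}$ by an edge labeled $X$. Merge all grounded facets into one node $g$, keeping parallel edges, and call the result $\Gamma$.

Take any spanning forest $T$ of $\Gamma$, with one tree per component. Root the tree containing $g$ at $g$. Root each other tree at a facet containing no representative of that tree's members of $\mathcal F$, or at an arbitrary facet if there is no such choice.

Define a rooted forest $\mathcal T$ on $\mathcal F$ by making $F'$ a child of $F$ when it is a grandchild of $F$ in $T$. The *default head* $h(F)$ is the label of the edge from $F$ to its parent in $T$. For each child $F'$, the set $F\setminus F'$ consists of one vertex $h(F,F')\ne h(F)$.

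A *path system* in a rooted forest is a set $D$ of edges with at most one edge from each node to its children. It is a disjoint union of maximal descending paths, whose number we denote by $t(D)$. In $\mathcal T$ it assigns the heads

$$h_D(F)=\begin{cases}h(F,F')&\text{if }(F,F')\in D\text{ for a child }F',\\ h(F)&\text{otherwise.}\end{cases}$$

**Step 4: Orientation via votes.** Put $L=\lceil 8/(\rho\gamma^2)\rceil$. Choose a residue modulo $L$ such that the number $p$ of nodes of $\mathcal T$ with that depth residue is at most $n/L$. Call these nodes *posts*. A *segment* is a descending path of $L$ edges between two posts. The posts and segments are the nodes and edges of a coarser rooted forest.

For each edge $(F,F')$ of a segment, count $+1$ for a vote $h(F)\to h(F,F')$, $-1$ for the opposite vote, and $0$ for an abstention. The segment has score $+1$ if the total is positive, and $-1$ otherwise. Let $y(D)$ be the total score of a coarse path system $D$. Compute

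$$\widehat D\in\arg\max_D\ \big[y(D)-6\varphi(t(D))\big],\qquad \varphi(t)=t\log\big(e(1+p/t)\big),\quad\varphi(0)=0. \tag{2}$$

Expand its segments into edges of $\mathcal T$. If exactly one $F$ has $h_{\widehat D}(F)=Z$, return $\widehat{\mathrm{pa}}(Z)=P(Z)\cup(F\setminus\{Z\})$. Otherwise return $\widehat{\mathrm{pa}}(Z)=\emptyset$.

**Running time.** Chordal graphs can be recognized, and their at most $n$ maximal cliques listed, in polynomial time [17]. Hence Step 2 has $O(n^3)$ candidates. Problem (2) is a dynamic program on a forest. For each post, store the best score in its subtree for each number of paths, separately according to whether a selected segment leaves the post. Merge children one at a time. The total time is $n^{O(1)}$, independently of $d$, $k$ and $\nu$.

## 5 Theoretical Analysis

### 5.1 Correctness of the forest

The first result is deterministic and involves no expert.

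**Theorem 5.1.** *For every $G$ and every record, there is an integer $s\le4\nu+O(d^4k)$ with the following property. The forest $\mathcal T$ has a path system $D^*$ with $t(D^*)\le s$, and a set of at least $n-s$ nodes, called sound, whose heads $Z=h_{D^*}(F)$ are distinct and satisfy*

$$\mathrm{pa}_G(Z)=P(Z)\cup(F\setminus\{Z\}).$$

The proof is in Appendix B. The paths may be arbitrarily long. Their number is small, and they lie in a forest computed without knowing which pairs are wrong.

### 5.2 Weak seeds stop cascades

**Theorem 5.2.** *Let $\sigma=1+\nu+d^4k$. Under Assumption 3.1, for every $\delta\in(0,1)$, with probability at least $1-\delta$ PRD satisfies*

$$\mathrm{err}=O\!\left(\frac1{\rho\gamma^2}\left[\sigma\log\Big(e+\frac{\rho\gamma^2n}{\sigma}\Big)+\log\frac1\delta\right]\right).$$

*The same bound without the last term holds for $\mathbb E[\mathrm{err}]$.*

The proof is in Appendix C. For fixed $d,\rho,\gamma$, a fraction $\varepsilon=\sigma/n$ of wrong pairs and covered tails produces a fraction $O(\varepsilon\log(e+1/\varepsilon))$ of wrong parent sets. The theorem is therefore informative even for a linear number of test errors. For $k=0$, the bound does not depend on $d$.

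**Corollary 5.3 (Few seeds suffice).** *Let $\varepsilon\in(0,1)$. Suppose the expert answers every question, independently, with accuracy at least $(1+\gamma)/2$. Query each edge of $H$ independently with probability $\rho=C\sigma\log(e/\varepsilon)/(\varepsilon\gamma^2n)$, where $C$ is a large absolute constant, and suppose $\rho\le1$. Then $\mathbb E[\mathrm{err}]\le\varepsilon n$, and the expected number of questions is $O\big(d\sigma\log(e/\varepsilon)/(\varepsilon\gamma^2)\big)$, regardless of $n$.*

The theorem also replaces strong faithfulness by a count of its relevant violations. Consider a nondegenerate Gaussian distribution that is Markov to $G$. Call a pair *$\tau$-weak* if it has absolute partial correlation below $\tau$ given some set $S$ of size at most $d$, although recording $S$ as its separating set would make the pair wrong.

**Corollary 5.4 (Finite samples).** *Let $\tau\in(0,1)$. For each pair, test all conditioning sets of size at most $d$. Record one with absolute sample partial correlation below $\tau/2$, and keep the edge if there is none. With $O(\tau^{-2}(d\log n+\log(1/\delta)))$ samples and Assumption 3.1, the high-probability bound of Theorem 5.2 holds with probability at least $1-2\delta$, with $k$ replaced by the number of $\tau$-weak pairs.*

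### 5.3 The rate is optimal

**Theorem 5.5.** *Let $d\ge2$, $\gamma\le1/2$ and $r=\max\{\nu,\lfloor k/2\rfloor\}$, with $1\le r\le n/20$. Let the votes satisfy Assumption 3.1 with equality. For every estimator, there are a DAG with at most $\nu$ covered tails and a record with at most $k$ wrong pairs such that*

$$\mathbb E[\mathrm{err}]\ge c\min\Big\{n,\ \frac r{\rho\gamma^2}\log\Big(e+\frac{\rho\gamma^2n}r\Big)\Big\},$$

*where $c>0$ is absolute. The DAG can be chosen with in-degree at most two, and the recorded skeleton can be correct.*

The proof is in Appendix D. Since $r\le k+\nu<5r$, Theorems 5.2 and 5.5 give the minimax rate stated in the abstract.

## A Limitations

The results assume causal sufficiency and an expert whose errors are independent and who is better than chance on each true edge. An LLM may violate these assumptions. We report no experiments. The lower bound does not show that the factor $d^4$ is necessary.

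PRD returns parent sets, which may form cycles. Every such cycle meets a vertex whose parent set is wrong. The algorithm of [22] finds a feedback vertex set within a factor $O(\log n\log\log n)$ of the smallest one. Emptying the parent sets of these vertices gives a DAG, at the cost of that factor in the error bound.

## B Proofs for 5.1

Fix a topological order of $G$, and let $G'$ be $H$ oriented by this order. In this appendix, arrows $\to$, parents $\mathrm{pa}$, children and covered edges refer to $G'$. The words *first* and *last* refer to the order.

Every vertex set $A$ receives at most $d|A|+k$ arcs of $G'$. At most $k$ vertices have different parents in $G$ and $G'$. A vertex receives at most one covered edge, because the tail must be its last parent. Hence $G'$ has at most $\nu'=\nu+2k$ covered tails.

### B.1 Local orientation

Let $B_0$ contain the endpoints of all wrong pairs. For each wrong pair $\{X,Y\}$ nonadjacent in $H$, also put $\Sigma(X,Y)\cup\mathrm{pa}_G(X)\cup\mathrm{pa}_G(Y)$ into $B_0$. Then $|B_0|\le\kappa:=5dk$.

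**Lemma B.1.** *Let $Z\notin B_0$. Then $\mathrm{pa}(Z)=\mathrm{pa}_G(Z)$, and $K(Z)$ is the set of parents of $Z$ that are nonadjacent to some other parent. Every inner parent of $Z$ is adjacent to all other parents of $Z$.*

*Proof.* No pair containing $Z$ is wrong, which gives the first claim. Let $X,Y\in N(Z)$ be nonadjacent. If their pair is not wrong, the triple $X-Z-Y$ is classified correctly. If it is wrong, then $Z$ lies in none of $\Sigma(X,Y)$, $\mathrm{pa}_G(X)$ and $\mathrm{pa}_G(Y)$. The triple is then a collider and is recorded as one. This gives the second claim. Finally, an inner parent $X$ satisfies $X\notin K(X)=K(Z)$. ∎

**Lemma B.2.** *There is a set $B\supseteq B_0$ of size $O(d^2k)$ that contains both endpoints of every outer edge on which $\Rightarrow$ and $\to$ disagree.*

*Proof.* Consider an outer arc $X\to Z$ with $X,Z\notin B_0$. We show that only its correct direction is proposed. Since $Z\notin K(X)$, rule (O1) does not propose the reverse.

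If $X\in K(Z)$, then (O1) proposes the arc, and (O2) and (O3) fail for the reverse. Otherwise $K(Z)\subseteq N(X)$, so (O2) fails for the reverse, and two cases remain.

- If $K(X)\not\subseteq N(Z)$, then (O2) proposes the arc and (O3) fails for the reverse.
- If $K(X)\subseteq N(Z)$, every vertex of $K(X)$ is a parent of $Z$ and has a non-neighbor in $K(X)$. Hence $K(X)\subseteq K(Z)$, strictly because the edge is outer. So (O3) proposes the arc and fails for the reverse.

An overloaded vertex outside $B_0$ therefore has at least $d+1$ children in $B_0$. There are at most $(d\kappa+k)/(d+1)\le\kappa$ such vertices. Let $A$ consist of $B_0$ and the overloaded vertices, so $|A|\le2\kappa$.

Suppose $X\to Z$ but $Z\Rightarrow X$. At least one endpoint lies in $A$. If $Z\in A$, both lie in $A\cup\mathrm{pa}(A)$. Otherwise $X\in A$, and $X$ is not overloaded, since the edge would have been redirected. Then $Z$ is one of at most $2d$ in-neighbors of $X$ before redirection. Let $B$ consist of $A$, $\mathrm{pa}(A)$ and these in-neighbors. ∎

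Put $B_1=B\cup\mathrm{pa}(B)$, $B_2=B_1\cup\mathrm{pa}(B_1)$ and $b=|B_2|=O(d^4k)$. Call a vertex *safe* if it is outside $B_1$. A safe vertex and all its children lie outside $B$.

Let $f(Z)$ consist of $Z$ and its inner parents. By Lemma B.1, $f(Z)$ is a clique of $H_0$ for $Z\notin B$. Every clique of $H_0$ with last vertex $W$ is contained in $f(W)$. If $W$ is unsafe, the clique is therefore contained in $B_2$.

### B.2 Family search

**Lemma B.3.** *Let $S$ be a clique of $H_0$ with safe last vertex $W$. Let $C$ be a component of its link, with first vertex $Z$.*

1. *Every vertex of $C$ other than $Z$ has a parent in $C$.*
2. *If $Z$ comes after $W$, then $f(Z)=S\cup\{Z\}$.*
3. *If $Z$ comes before $W$, then $C$ has no witness.*
4. *If $S=f(W)$ and $W$ is not a covered tail, then $C$ has a witness.*

*Proof.* (1) The parents within $C$ of any vertex of $C$ form a clique. For a vertex after $W$, this follows from Lemma B.1, since it is a child of $W$. For a vertex before $W$, these parents lie in the clique $f(W)$. If $C$ had two sources, a shortest path in $C$ between them would contain an unshielded collider. So $Z$ is the only source.

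(2) The set $f(Z)$ is a clique containing $S$. Any further inner parent of $Z$ would belong to $C$ and precede $Z$.

For the remaining parts we use the following observation.

> (∗) Let $U\notin C$, and let $Y$ be its first neighbor in $C$. If $Y$ comes after both $U$ and $W$, then $Y=Z$.

Otherwise $Y$ has a parent in $C$ by (1). This parent is inner and $Y\notin B$, so it is adjacent to $U$ by Lemma B.1. That contradicts the choice of $Y$.

(3) Suppose $U$ is a witness. The edge $U-W$ is oriented correctly because $W\notin B$. If $U\to W$, the witness must satisfy (W1). But $Z$ is an inner parent of $W$, so it is adjacent to $U$, a contradiction.

If $W\to U$, then $U\notin B$ and all outer edges at $U$ are oriented correctly. All of $S$ precedes $U$, so the witness must satisfy (W2). Its first neighbor in $C$ comes after $U$ and $W$. By (∗) this neighbor is $Z$, again a contradiction.

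(4) Here the whole link comes after $W$, and (2) gives $f(Z)=f(W)\cup\{Z\}$. The edge $W\to Z$ is not covered, so $W$ and $Z$ have different outer parents.

Suppose $U$ is an outer parent of $Z$ but not of $W$. Lemma B.1 at $Z$ shows that $U$ is adjacent to all of $S$. Thus $U$ comes after $S$ and before $C$. It lies outside $B$ and satisfies (W2).

Suppose instead that $U$ is an outer parent of $W$ but not of $Z$. Lemma B.1 at $W$ shows that $U$ is adjacent to all of $S$, and $U\Rightarrow W$. The vertex $U$ precedes $C$ and is not adjacent to $Z$. By (∗) it has no neighbor in $C$, so it satisfies (W1). ∎

Call a member of $\mathcal F$ *good* if its last vertex is safe, and *bad* otherwise. Call a vertex $Z$ *lost* if $f(Z)$ is not a good member of $\mathcal F$. Let $m$ be the number of lost vertices.

**Lemma B.4.** *A good member with last vertex $W$ equals $f(W)$. There are at most $b$ bad members, and $m\le2b+\nu'$.*

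*Proof.* Let $S$ be a clique with safe last vertex $W$. If $S\ne f(W)$, its link contains a vertex before $W$. By Lemma B.3(3), $S$ is not accepted. This proves the first claim. Bad members have distinct representatives in $B_2$, which proves the second.

Now let $W$ be safe and not a covered tail. By Lemma B.3(4), $f(W)$ is accepted. We check that it is a candidate. In the closed $H_0$-neighborhood of $W$, the earlier neighbors of each vertex form a clique, by the argument for Lemma B.3(1). This neighborhood is therefore chordal. Choose one of its maximal cliques $M\supseteq f(W)$. If the inclusion is strict, $M\setminus f(W)$ lies in one component of the link, which has a witness $U$. Under (W1), $f(W)=M\cap N(U)$. Under (W2), $f(W)=\{X\in M:X\Rightarrow U\}$.

Matching each such $f(W)$ to $W$ shows that $|\mathcal F|\ge n-b-\nu'$. At least $n-2b-\nu'$ members are therefore good. ∎

### B.3 Forest construction

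For the analysis, give some nodes of $\Gamma$ a *pointer* along an incident edge:

- A good member $f(W)$ points along its edge labeled $W$.
- An ungrounded facet $f(W)\setminus\{X\}$, with $f(W)$ good and $X\ne W$, points to $f(W)$.

The second rule is unambiguous because $W$ is the last vertex of the facet. Call nodes with a pointer *regular*. The first rule removes the last vertex of a set and the second preserves it. Hence pointers have no cycles, and no edge is a pointer in both directions.

**Lemma B.5.** *At most $m+b$ edges of $\Gamma$ have a regular endpoint and are not pointers.*

*Proof.* First consider such an edge at a good member $f(W)$. It has a label $X\ne W$, and $S=f(W)\setminus\{X\}$ is grounded. This set is nonempty, and $S\notin\mathcal F$ by Lemma B.4. So some component $C$ of its link contains no $Y$ with $S\cup\{Y\}\in\mathcal F$.

In particular $X\notin C$. Since $X$ is the only link vertex before $W$, the first vertex $Z$ of $C$ comes after $W$. Lemma B.3(2) gives $f(Z)=S\cup\{Z\}\notin\mathcal F$, so $Z$ is lost. The vertex $Z$ determines $S$, then $W$, and then the edge. This case contributes at most $m$ edges.

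Any other such edge joins a bad member to a regular facet. The member has an unsafe last vertex and the facet has a safe one. The label must therefore be the last vertex of the member. This case contributes at most $b$ edges. ∎

**Lemma B.6.** *At most $m+2b$ roots of $T$ are regular.*

*Proof.* The node $g$ is not regular, and at most $b$ components contain a bad member. Consider a component containing neither. All its edges are pointers. Since it is connected and pointers have no cycles, it has exactly one node without a pointer. This node is a nonempty facet $S_0$.

Let $A$ be the set of last vertices of the component's members of $\mathcal F$. Following pointers shows that each of these members is contained in $A\cup S_0$. Every facet other than $S_0$ meets $A$.

If $S_0$ contains none of the component's $|A|$ representatives, these representatives are exactly $A$. Step 3 then chooses $S_0$ as the root. So a regular root requires one of the component's representatives to lie in $S_0$.

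Let $W$ be the last vertex of $S_0$. If $W$ is unsafe, this representative lies in $B_2$. That happens for at most $b$ components.

If $W$ is safe, we claim that $S_0=f(W)$. Otherwise some component $C$ of the link of $S_0$ begins before $W$. Since $S_0$ is ungrounded, there is $X\in C$ with $S_0\cup\{X\}\in\mathcal F$. This member must point to $S_0$, so it equals $f(X)$. Then $X$ comes after $W$ and has no parent in $C$, contradicting Lemma B.3(1).

Thus $S_0=f(W)$. An ungrounded facet is not in $\mathcal F$, so $W$ is lost. That happens for at most $m$ components. ∎

**Proof of Theorem 5.1.** Put $q=m+b$ and $q'=m+2b$.

First, $T$ omits at most $q$ pointers. Let $R$ be the number of regular nodes, and identify all other nodes. Every component contains a non-regular node, so the image of $T$ is connected on $R+1$ nodes. It therefore retains at least $R$ edges with a regular endpoint. By Lemma B.5, $\Gamma$ has at most $R+q$ such edges.

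Next consider the pointers that lie in $T$ and lead from a parent to a child. They form disjoint descending paths. The top of a maximal such path is regular. Either it is a root, or the edge to its parent is not a pointer: its own pointer goes down, and its parent does not point along this edge, by maximality. Lemmas B.5 and B.6 show that there are at most $q+q'$ paths.

Let $D^*$ consist of the edges $(F,F')$ of $\mathcal T$ for which both underlying edges of $T$ are downward pointers. Then $t(D^*)\le q+q'$.

Consider a good member $F=f(Z)$. If it points to its parent along an edge of $T$, then $h_{D^*}(F)=h(F)=Z$. If an edge of $D^*$ leaves it, then again $h_{D^*}(F)=Z$. Otherwise its pointer is omitted from $T$, or it is the lowest member of $\mathcal F$ on a descending pointer path. These exceptions number at most $2q+q'$.

Declare the remaining good members sound. Their heads are distinct and safe. By Lemmas B.1 and B.2, each satisfies $\mathrm{pa}_G(Z)=P(Z)\cup(F\setminus\{Z\})$. The theorem follows with

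$$s=m+2q+q'=4m+4b\le4\nu+8k+12b. \qquad∎$$

## C Proofs for 5.2

Condition on the record, so that the forest and $D^*$ are fixed. Increase $s$ to $1$ if it is zero. Then $s=O(\sigma)$. The function $\varphi$ is increasing and satisfies $\varphi(t)\ge t$ and $\binom pt\le e^{\varphi(t)}$.

**Lemma C.1.** *For any $L$ distinct edges shared by $G$ and $H$, $\Pr(\sum_e\xi_e\le0)\le e^{-4}$.*

*Proof.* Write $\pi_e=\Pr(\xi_e\ne0)$. Since $\cosh\gamma-1\le(\gamma/2)\sinh\gamma$,

$$\mathbb E e^{-\gamma\xi_e}\le1+\pi_e(\cosh\gamma-1-\gamma\sinh\gamma)\le e^{-\rho\gamma^2/2}.$$

Apply independence and Markov's inequality. ∎

**Proof of Theorem 5.2.**

*Rounding the true paths.* Let $D^\circ$ be the coarse path system of all segments contained in $D^*$. Then $t(D^\circ)\le s$. It omits at most two end pieces of each path of $D^*$, each with fewer than $L$ edges.

The *block* of a post consists of that post and its descendants fewer than $L$ levels below it. Blocks are disjoint. A segment affects heads only in the block of its upper post. Call a post *spoiled* if its block contains an unsound node or the upper endpoint of an omitted edge of $D^*$. There are at most $s$ unsound nodes, and each end piece spoils at most one post. So at most $3s$ posts are spoiled.

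*Comparing with a fixed system.* Fix a coarse path system $D$ with $t$ paths. Call a post *divergent* if $D$ and $D^\circ$ select two different segments leaving it. Such a post is the bottom of the intersection of a path of $D$ with a path of $D^\circ$. The top of that intersection is the top of one of the two paths. Each top lies on at most one path of the other system. Hence at most $t+s$ posts are divergent.

Let $J(D)$ be the set of unspoiled posts from which exactly one of $D$ and $D^\circ$ selects a segment. Let $\eta_u\in\{-1,1\}$ be the contribution of $u\in J(D)$ to $y(D)-y(D^\circ)$.

- If $D^\circ$ selects the segment, each of its edges $(F,F')$ has true head $h(F,F')$. So $h(F)\to h(F,F')$ in $G$.
- If $D$ selects it, no edge of $D^*$ leaves any node of the block. Each true head is then the default, and $h(F,F')\to h(F)$ in $G$.

In both cases, $\eta_u=1$ requires the corresponding $L$ variables $\xi_e$ to have a nonpositive sum. Each of these edges enters the true head of a different sound node. The edges are therefore distinct, both within a segment and across $J(D)$. So the $\eta_u$ are independent, and Lemma C.1 gives

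$$\mathbb E e^{\eta_u}\le e^{-1}+e^{-3}\le e^{-1/2}.$$

Consequently, for $x\ge0$,

$$\Pr\Big(\sum_{u\in J(D)}\eta_u+\tfrac12|J(D)|\ge x\Big)\le e^{-x}. \tag{3}$$

*A uniform bound.* A path system is determined by its sets of tops and bottoms, since each bottom is joined to the nearest top above it. There are thus at most $\binom pt^2\le e^{2\varphi(t)}$ systems with $t$ paths.

Put $\Lambda=\log(2/\delta)$ and apply (3) with $x=2\varphi(t)+t+\Lambda$. The total failure probability over all $D$ is at most $(\delta/2)\sum_{t\ge0}e^{-t}\le\delta$. Each spoiled or divergent post contributes at most $2$ to the score difference, whatever its votes. Hence, with probability at least $1-\delta$, every $D$ satisfies

$$y(D)-y(D^\circ)\le-\tfrac12|J(D)|+5\varphi(t(D))+8s+\Lambda .$$

By (2), $y(\widehat D)-y(D^\circ)\ge6\varphi(t(\widehat D))-6\varphi(s)$. Combining these inequalities gives

$$\tfrac12|J(\widehat D)|+\varphi(t(\widehat D))\le14\varphi(s)+\Lambda .$$

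So $\widehat D$ and $D^\circ$ make different selections at no more than

$$|J(\widehat D)|+t(\widehat D)+4s\le32\varphi(s)+2\Lambda$$

posts.

*Counting errors.* Each such post changes at most $2L$ heads. The rounding changes at most $2sL$ more. Thus $h_{\widehat D}$ and $h_{D^*}$ differ at $O(L(\varphi(s)+\Lambda))$ nodes.

A vertex can receive a wrong parent set only in one of three cases:

- It is not the true head of a sound node.
- It is the estimated head of an unsound node.
- It is the true or estimated head of a node where the two head assignments differ.

The first two cases cover at most $2s$ vertices. Hence $\mathrm{err}=O(L(\varphi(s)+\Lambda))$. Substitute $L\le9/(\rho\gamma^2)$, $p\le\rho\gamma^2n/8$ and $s=O(\sigma)$. Integrating the tail gives the bound in expectation. ∎

**Proof of Corollary 5.3.** Put $u=\rho\gamma^2n/\sigma=C\log(e/\varepsilon)/\varepsilon$. Theorem 5.2 gives $\mathbb E[\mathrm{err}]/n=O(\log(e+u)/u)$, which is at most $\varepsilon$ for large $C$. The condition $\rho\le1$ implies $k\le n$, so $H$ has at most $(d+1)n$ edges. ∎

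**Proof of Corollary 5.4.** From $n_0$ Gaussian samples, a sample partial correlation given $S$ is distributed as an ordinary sample correlation from $n_0-|S|$ samples; see [4]. By concentration of a $2\times2$ sample covariance, its error reaches $\tau/2$ with probability at most $Ce^{-c(n_0-d)\tau^2}$. A union bound makes all errors smaller than $\tau/2$ with probability at least $1-\delta$.

On this event, every recorded set has absolute population partial correlation below $\tau$. Every pair nonadjacent in $G$ receives some set, since the parent set of its later vertex passes the test. Thus every wrong pair is $\tau$-weak. Apply Theorem 5.2. ∎

## D Proofs for 5.3

Split $V$ into $r$ groups of $w=\lfloor n/r\rfloor\ge20$ vertices. All unused vertices are isolated. Put

$$x=\rho\gamma^2w,\qquad\lambda=\min\Big\{w,\frac{\log(e+x)}{\rho\gamma^2}\Big\},\qquad\ell=\Big\lceil\frac\lambda{100}\Big\rceil+1,\qquad M=\Big\lfloor\frac w{\ell+4}\Big\rfloor .$$

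Then $\lambda\ge4$, $M\ge2$, and

$$M\ge\frac w{4\lambda}\ge\frac x{4\log(e+x)}. \tag{4}$$

We define $M$ hypotheses in each group, all with the same record.

**Case $r=\nu$.** The skeleton consists of $M$ paths of $\ell$ edges that share one endpoint. Hypothesis $j$ directs all edges away from the free endpoint of path $j$. Each hypothesis has one covered edge and no collider. One record is therefore correct for all of them.

**Case $r=\lfloor k/2\rfloor$.** Take $M$ disjoint copies of (1), each with $\ell$ chain vertices, and a correct record for this graph. Hypothesis $j$ reverses all $\ell+3$ edges of copy $j$. It has no covered edge. Its only wrong pairs are $\{a,a'\}$ and $\{b,b'\}$ in that copy.

In either case, every choice of one hypothesis per group respects the budgets $k$ and $\nu$. Two hypotheses in a group differ in at least $2\ell$ parent sets and at most $2(\ell+3)$ edge directions.

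Reversing one edge changes its vote distribution by Kullback–Leibler divergence

$$\rho\gamma\log\frac{1+\gamma}{1-\gamma}\le3\rho\gamma^2 .$$

The divergence between any two hypotheses in a group is therefore at most

$$\Delta=6\rho\gamma^2(\ell+3)\le0.06\log(e+x)+7.5 .$$

We use two standard testing bounds [23]. Under a uniform prior on $M$ hypotheses with pairwise divergences at most $\Delta$, every test errs with probability at least $1-(\Delta+\log2)/\log M$. Under a uniform prior on two of them, every test errs with probability at least $e^{-\Delta}/4$.

By (4), the first bound is at least $1/2$ once $x$ exceeds an absolute constant. Below that constant, the second bound is at least a positive absolute constant. So some prior forces a testing error of at least an absolute $c_0>0$.

Draw the groups independently from this prior. Votes in other groups then carry no information about a given group. An estimate with fewer than $\ell$ wrong parent sets in a group identifies that group's hypothesis, as the one nearest to the estimate. Hence the average risk is at least

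$$c_0r\ell\ge c_0r\lambda/100 .$$

Since $w\ge n/(2r)$, this proves Theorem 5.5. ∎
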